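# ListVCRank for Image Retrieval with Adversarial Visual Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study retrieval from many visual concepts when it is not known which concepts are useful and the others may be adversarial. The target is a category of known size $s$. The useful concepts are assumed to connect it with spectral gap $\lambda\le 1/2$ and to carry little affinity out of it, with a tolerance that does not depend on $s$. We propose a scheme, ListVCRank, that produces $C s^{(1+\varepsilon)\log_2(1/\lambda)}$ candidate score matrices, each in polynomial time. With probability at least $1-\delta$, one of them retrieves the category with precision at least $1-\delta$ on average over its queries. The constant $C$ and the tolerance depend only on $\lambda,\delta,\varepsilon$, and not on the numbers of images and concepts. When $1/\lambda$ is a power of two, no method achieves an exponent below $\log_2(1/\lambda)$, even for Gaussian affinities. For fixed $\lambda$ and small fixed $\delta$, $\Theta(\log s)$ random positive feedback examples are sufficient and, in the worst case, necessary. Methods that see only the prior-weighted average of the concepts can need $\Omega(s)$. The proof shows that whenever a mixture of graphs of weighted degree at most one has gap $\lambda$, some $(1+\varepsilon)\log_2 s+O_{\lambda,\delta,\varepsilon}(1)$ of the graphs already connect all but a $\delta$ fraction of the $s$ vertices.

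## I. INTRODUCTION

Region-based image retrieval describes an image by its parts. The parts are found automatically and grouped into visual concepts, and each concept supplies its own affinities between images. Only some concepts are useful for a given search. When the target is "tiger", concepts for stripes and faces link tigers to tigers, while concepts for grass and water link tigers to almost anything.

Li, Ye and Ng designed MultiVCRank [1] for this situation. It lets the scores of images and concepts reinforce one another, and in experiments it outperforms methods that average the concepts first. Its theorems concern existence, uniqueness and convergence of the scores. They leave open the question that motivates the scheme: *can the relevant images be recovered when the useful concepts are hidden among noisy ones, and at what cost?*

In this paper, we answer this question without any model of the noise. We assume that the useful concepts jointly connect the category with spectral gap $\lambda$ and seldom lead out of it. One query can then belong to many equally valid categories, so we ask for a list of rankings, from which relevance feedback selects. For a category of $s$ images and fixed accuracy, we show that a list of $N$ rankings suffices, where

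$$\log_2 N=(1+\varepsilon)\log_2\frac1\lambda\,\log_2 s+O\!\left(\frac1\lambda\log^3\frac1\lambda\right).$$

The first term is optimal up to the factor $1+\varepsilon$ when $1/\lambda$ is a power of two. The second is optimal up to its logarithmic factor. Matrix concentration gives only the product $O(\lambda^{-1}\log s)$, so the exponent of $s$ falls from order $1/\lambda$ to $\log_2(1/\lambda)$.

The scheme draws about $\log_2 s$ concepts and solves a semidefinite program on their average. The main work is to show that so few concepts can be enough, although each may touch only a small part of the category. We do this with a process in which image associations and concept weights determine each other. In that process, each selected concept removes almost one bit from an entropy potential.

Section II discusses earlier work. Section III presents the scheme and its guarantees. Section IV gives lower bounds and comparisons with averaging and with MultiVCRank. Section V concludes, and the appendices contain the proofs.

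## II. RELATED WORK

Sections II-A and II-B concern ranking and clustering. Sections II-C and II-D cover the sampling results closest to ours and the tools that we borrow.

### A. ManifoldRank, HypergraphRank and MultiVCRank

ManifoldRank [2] and HypergraphRank [3] propagate a query through a structure built from one similarity matrix. In the comparison in [1], their concept-based versions receive a weighted sum of the concept affinities. MultiVCRank keeps the concepts apart in a tensor, following MultiRank [4] and HAR [5]. The analyses of such tensor equations in [1], [6], [7] address solvability and convergence, and do not bound retrieval precision.

### B. Multilayer Clustering and List Decoding

Recovery guarantees for multilayer graphs are available under random models of the layers [8], [9], [10]. Returning a list when the data are ambiguous goes back, in clustering and robust learning, to [11], [12]. Balcan et al. [13] count and enumerate overlapping communities in which every member receives votes from an $\alpha$ fraction of the members. There the exponent must grow at least like $1/\alpha$. Our categories may be sparse, and the exponent turns out to be logarithmic.

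### C. Sampling Groups of Edges

Drawing a small sample in the hope that it contains no outlier is the principle of RANSAC [14]. Ghaffari, Karger and Panigrahi [15] use random contraction and sampling on *hedgegraphs*, whose edges come in groups, as they do in concepts. Chandrasekaran et al. [16] show that keeping each group with probability $20\log s$ divided by the hedge connectivity leaves such a graph connected with high probability.

The matrix Chernoff bound [17], which generalizes the Alon–Roichman theorem on random Cayley graphs [18], preserves a gap $\lambda$ up to a constant factor with $O(\lambda^{-1}\log s)$ samples. Basu et al. [19] sparsify every Cayley graph to polylogarithmically many generators, and show that this fails for general families of matchings. Our Theorem 1 gives up a small fraction of the vertices. In return, it needs no group structure, and its leading term is free of $\lambda$.

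### D. Sprinkling, Entropy and Semidefinite Programs

We use the sprinkling idea of Ajtai, Komlós and Szemerédi [20]. Our entropy inequality, Lemma 2, follows Nayak's argument for random access codes [21], which Kerenidis and de Wolf [22] applied to locally decodable codes. Our extremal example is built on the Hadamard code. The semidefinite program uses a standard spreading constraint [23], and its analysis is a local replacement argument in the spirit of [24].

## III. THE LISTVCRANK SCHEME

### A. Problem Definition

A database has $m$ images and $n$ concepts. Concept $k$ is a symmetric non-negative $m\times m$ matrix $A_k$ with row sums at most one. In [1], the affinity $T_{ijk}$ is a Gaussian kernel of the features of images $i$ and $j$ in concept $k$, and is zero unless both contain that concept. We normalize it by

$$A_k(i,j)=\frac{T_{ijk}}{\max\{1,\deg_k(i),\deg_k(j)\}}\quad(i\ne j),\qquad \deg_k(i)=\sum_{j\neq i}T_{ijk},$$

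with zero diagonal. A probability vector $r$ gives the prior weights of the concepts. It is fixed before the query is drawn, and may be uniform. We write $\log$ for $\log_2$.

Let $S$ be a set of $s\ge2$ images. For functions $f,g$ from $S$ to a Euclidean space, put $\langle f,g\rangle=\frac1s\sum_i f_i\cdot g_i$ and $\|f\|^2=\langle f,f\rangle$, and let $\bar f$ be the mean of $f$. Define

$$\mathcal E_k(f)=\frac1{2s}\sum_{i,j\in S}A_k(i,j)|f_i-f_j|^2,\qquad \operatorname{leak}_k(S)=\frac1s\sum_{i\in S,\,j\notin S}A_k(i,j).$$

**Definition.** The set $S$ is a *$(\lambda,\phi)$-category* if there is a set $K$ of concepts, called useful, such that

$$\sum_{k\in K}r_k\,\mathcal E_k(f)\ge\lambda\|f-\bar f\|^2\quad\text{for all }f, \tag{1}$$

$$\sum_{k\in K}r_k\operatorname{leak}_k(S)\le\phi. \tag{2}$$

Nothing is assumed about the concepts outside $K$, or about affinities between images outside $S$. The weights in Eq. (1) are not renormalized, so $\lambda$ also reflects how rare the useful concepts are.

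The algorithm knows $s$ and $\lambda$, but neither $S$ nor $K$. The query is a uniformly random member of $S$. The *precision* of a ranking is the fraction of its first $s$ images that lie in $S$, with ties broken arbitrarily.

### B. Construction of a Small Set of Concepts

Fix $\lambda,\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. The scheme uses a sample size $t$ and a tolerance $\tau$, given explicitly in Appendix A. They satisfy

$$t\le(1+\varepsilon)\log s+O\!\left(\frac1{\varepsilon\lambda}\log^2\frac1{\varepsilon\lambda\delta}\right),\qquad \tau\ge\delta^4\lambda^{O(1/\varepsilon)}, \tag{3}$$

with absolute implied constants. We also put $\eta=1/\lceil20/\varepsilon\rceil$.

An *association matrix* is a positive semidefinite matrix with non-negative entries and unit diagonal. Let $\mathcal C$ be the set of such matrices indexed by $S$. For $X\in\mathcal C$, define

$$\operatorname{cut}_k(X)=\frac1s\sum_{i,j\in S}A_k(i,j)(1-X_{ij}),\qquad \operatorname{mean}(X)=\frac1{s^2}\sum_{i,j\in S}X_{ij}.$$

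For a sequence $U$ of concepts, $\operatorname{cut}_U$, $\mathcal E_U$ and $\operatorname{leak}_U$ denote averages over its entries. We say that $U$ *binds* $S$ if every $X\in\mathcal C$ with $\operatorname{cut}_U(X)\le\tau$ has $\operatorname{mean}(X)\ge1-\delta/2$.

**Theorem 1:** Suppose that Eq. (1) holds. There is a random sequence of $t$ concepts from $K$ with the following properties.

1. Given its earlier entries, each entry equals $k$ with probability at most $\kappa r_k$, where $\kappa^{-1}=(1-\eta)(1-1/s)\lambda$.
2. It binds $S$ with probability at least $\eta/2$.

Appendix A gives the proof.

To interpret the theorem, take the graph on $S$ formed by a binding sequence. Let $X_{ij}$ indicate that $i$ and $j$ lie in the same connected component. This matrix has zero cut, so some component contains at least $(1-\delta/2)s$ images. The leading term $\log s$ cannot be reduced, because $t$ translations of $\mathbb F_2^d$ produce components of size at most $2^t$.

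### C. Calculation of Association Scores

Given concepts $k_1,\dots,k_t$, let $A=\frac1t\sum_{l}A_{k_l}$. Over all $m\times m$ association matrices, we solve

$$\text{minimize }\sum_{i,j}A(i,j)(1-X_{ij})\quad\text{subject to}\quad\sum_jX_{ij}\le s\ \text{ for all }i. \tag{4}$$

The objective pulls linked images together, and the constraint limits each image to a total association of $s$. The score of image $j$ for the query $q$ is $X_{qj}$.

### D. The Proposed Algorithm

**Algorithm 1** ListVCRank

**Input:** the matrices $A_k$, the prior $r$, the parameters $s,\lambda,\delta,\varepsilon$, a number $M$ of trials, and a query $q$.

**Output:** $M$ rankings.

**Procedure:** In each of $M$ independent trials:

1. Draw $k_1,\dots,k_t$ independently from $r$.
2. Find a feasible $X$ whose value in Eq. (4) is within $\tau$ of the minimum.
3. Rank the images in decreasing order of $X_{qj}$.

**Complexity Analysis.** The feasible set of Eq. (4) is bounded. The matrix with off-diagonal entries $1/(2m)$ is strictly feasible, with inverse polynomial slack. One trial therefore takes time polynomial in the input size, $t$ and $\log(1/\tau)$. Steps 1 and 2 do not use the query and can be run offline.

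**Theorem 2:** There is an absolute constant $c_0$ with the following property. Let $\lambda,\delta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $\phi\le\delta^4\lambda^{c_0/\varepsilon}$. Define $N$ by

$$\log N=(1+\varepsilon)\log\frac1\lambda\,\log s+\frac{c_0}{\varepsilon\lambda}\log^3\frac1{\varepsilon\lambda\delta}. \tag{5}$$

For every database and every $(\lambda,\phi)$-category $S$ of size $s$, with probability at least $1/N$, one trial produces a matrix whose precision, averaged over $q\in S$, is at least $1-\delta$. Hence $M=\lceil N\ln(1/\delta)\rceil$ trials include such a matrix with probability at least $1-\delta$.

Appendix B gives the proof.

### E. Relevance Feedback

As in the feedback experiment of [1], the user supplies random relevant images. We return the ranking whose first $s$ images contain the most examples, counted with multiplicity. Negative examples are not needed.

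**Theorem 3:** Under the assumptions of Theorem 2, let $M=\lceil N\ln(1/\delta)\rceil$ and $p=\lceil2\delta^{-2}\ln(2M/\delta)\rceil$. If the query and $p$ examples are independent and uniform on $S$, the returned ranking has expected precision at least $1-4\delta$. In particular, for $\varepsilon=1$,

$$p=O\!\left(\delta^{-2}\left(\log\frac1\lambda\,\log s+\frac1\lambda\log^3\frac1{\lambda\delta}\right)\right).$$

This is also proved in Appendix B.

## IV. LOWER BOUNDS AND COMPARISONS

The procedures in this section may be randomized and may use unlimited time. The proofs are in Appendix C.

### A. The Exponent, the Feedback and Averaging

**Theorem 4:** Let $c,d\ge1$ be integers, $s=2^d$ and $\phi>0$. There is a database with Gaussian affinities and uniform prior, and a family $\mathcal F$ of $(2^{-c},\phi)$-categories of size $s$, such that the following hold when $S$ is uniform on $\mathcal F$.

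1. Suppose a procedure sees the database and a random query, and outputs $M$ rankings. The probability that one has precision above $3/4$ is at most $Ms^{-c}$.
2. Suppose it sees the database and $p$ independent uniform members of $S$, and outputs one ranking. Its expected precision is at most $2^{-c}+2^{p-1}/s$.
3. Suppose instead that the images are numbered at random, and it sees only these $p$ members and the averaged affinities $\sum_kr_kT_{ijk}$. Its expected precision is at most $2^{-c}+p/s$.

For $\lambda=2^{-c}$, part 1 and Theorem 2 identify the optimal exponent as $c$, in the limit of small leakage. For other $\lambda\le1/2$, it lies between $\lfloor\log(1/\lambda)\rfloor$ and $\log(1/\lambda)$.

Part 2 shows that the order $\log s$ in Theorem 3 is necessary. Part 3 shows that averaging first can increase the required feedback exponentially. It covers the concept-based versions of ManifoldRank and HypergraphRank when the prior is uniform and the global features carry no information.

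### B. The Additive Term

**Theorem 5:** Let $u\ge1$ be an integer and $\lambda=1/(8u)$. There is a database with a prior and a family of $(\lambda,0)$-categories of size $3u$ with the following property. For a uniformly random category and query, any $M$ rankings computed from the database and the query include one of precision at least $0.99$ with probability at most $2M\cdot2^{-1/(16\lambda)}$.

Here the first term of Eq. (5) is only $O(\log^2(1/\lambda))$. An additive term of order $1/\lambda$ is therefore unavoidable.

### C. Comparison with MultiVCRank

MultiVCRank itself does not have the guarantee of Theorem 3.

**Proposition 6:** There are an absolute constant $\lambda>0$ and, for arbitrarily large $s$, a database with five concepts, affinities $T_{ijk}\in\{0,1\}$, uniform prior and a $(\lambda,0)$-category $S$ of size $s$, with the following property. Fix any restart parameters in $(0,1)$. If the image query vector is supported on $o(s)$ members of $S$, then every solution of either MultiVCRank model has precision $o(1)$.

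## V. CONCLUDING REMARKS

We have bounded the cost of not knowing which visual concepts are useful. For a well-connected category with small leakage, this cost depends on the size and gap of the category, and not on the numbers of images or noisy concepts. The exponent is optimal when $1/\lambda$ is a power of two, and within one of optimal otherwise.

These are worst-case results, and we report no experiments. The constants are large, the leakage tolerance shrinks quickly with $\varepsilon$, and the guarantee is an average over queries. We do not know whether the optimal exponent is $\lfloor\log(1/\lambda)\rfloor$ for every $\lambda$, or whether Eq. (4) can be replaced by a computation local to the query.

## APPENDIX A
## PROOF OF THEOREM 1

### A. Parameters and Notation

Recall that $\eta\le1/20$ and that $1/\eta$ is an integer. Set

$$\Lambda=\log\frac4\lambda,\qquad \xi=\frac{\eta\lambda\delta}{20},\qquad \ell=\left\lceil\frac4\lambda\ln\frac1\xi\right\rceil,\qquad \theta_0=\frac{\xi^2}{\ell^2},$$

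$$a=\ell\left\lceil\frac{\eta^2\log s}{\Lambda\ell}\right\rceil,\qquad b=\frac a\eta,\qquad R=\left\lceil\frac{\log s+3b\Lambda}{(1-\eta)^2b}\right\rceil,$$

$$t=R(a+b)+a,\qquad \tau=\frac{\eta^2}{3\Lambda}\,\xi\,\theta_0\,2^{-2\Lambda/\eta}.$$

We have $\Lambda\ge3$ and $\eta\log s/\Lambda\le b\le\eta\log s/\Lambda+\ell/\eta$. It follows that

$$R\le\frac{2\Lambda}\eta,\qquad \frac ta\le\frac{3\Lambda}{\eta^2},\qquad t\le\frac{1+\eta}{(1-\eta)^2}(\log s+4b\Lambda)\le(1+8\eta)\log s+\frac{5\ell\Lambda}\eta. \tag{6}$$

Together with $\ell^2\le25/(\lambda^2\xi)$, this gives Eq. (3).

In this appendix, all matrices are restricted to $S$ and all sums over $k$ run over $K$. Write $\operatorname{cut}(X)=\sum_kr_k\operatorname{cut}_k(X)$ and $\rho=\sum_kr_k$. If $X\in\mathcal C$ is the Gram matrix of unit vectors $u_i$, then $\operatorname{cut}_k(X)=\mathcal E_k(u)$ and $\operatorname{mean}(X)=|\bar u|^2$. Eq. (1) thus gives

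$$\operatorname{cut}(X)\ge\lambda(1-\operatorname{mean}(X)). \tag{7}$$

Taking $X=I$ shows that $\rho\ge\lambda(1-1/s)$.

The set $\mathcal C$ is compact and convex. It contains the all-ones matrix $\mathbf 1$, whose cuts are zero. By the Schur product theorem, it is closed under the entrywise product $\circ$. Since all entries lie in $[0,1]$,

$$\operatorname{cut}_k(X\circ Y)\le\operatorname{cut}_k(X)+\operatorname{cut}_k(Y). \tag{8}$$

### B. Sprinkling

A *sprinkle* is a sequence of $a$ independent concepts with law $(r_k/\rho)_{k\in K}$. A function that varies little along a sprinkle is nearly uncorrelated with any function fixed beforehand.

**Lemma 1:** Fix $f$ with $\|f\|\le1$, and let $U$ be a sprinkle. There is a random variable $e_U(f)\ge0$ with $\mathbb E\,e_U(f)\le\xi$ such that, simultaneously for all $g$ with $\|g\|\le1$,

$$|\langle f,g\rangle-\bar f\cdot\bar g|\le e_U(f)+\ell\sqrt{\mathcal E_U(g)}.$$

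*Proof:* Let $L_k$ be the Laplacian of $A_k$ on $S$. Then $\mathcal E_k(g)=\langle g,L_kg\rangle$ and $0\preceq L_k\preceq2I$. Put $Q_k=I-L_k/2$. This matrix is symmetric, fixes constants and satisfies $0\preceq Q_k\preceq I$. Split $U$ into groups of $\ell$ entries, multiply the $Q_k$ within each group, and let $Q$ be the average of these products.

If $f'$ has mean zero and $k$ has law $r/\rho$, then Eq. (1) gives

$$\mathbb E\|Q_kf'\|^2\le\mathbb E\langle f',Q_kf'\rangle\le(1-\lambda/2)\|f'\|^2.$$

Hence $e_U(f):=\|Qf-\bar f\|$ has expectation at most $(1-\lambda/2)^{\ell/2}\le\xi$.

Next, $\|g-Q_kg\|^2\le\mathcal E_k(g)$. Telescoping each product of contractions and using concavity of the square root gives $\|g-Q^{\mathsf T}g\|\le\ell\sqrt{\mathcal E_U(g)}$. The claim follows from

$$\langle f,g\rangle-\bar f\cdot\bar g=\langle Qf-\bar f,g\rangle+\langle f,g-Q^{\mathsf T}g\rangle.\qquad\blacksquare$$

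### C. Entropy

For $X,Y\in\mathcal C$, the matrices $X/s$ and $Y/s$ have trace one. Define

$$h(X)=-\operatorname{tr}\frac Xs\log\frac Xs,\qquad D(X\|Y)=\operatorname{tr}\frac Xs\left(\log\frac Xs-\log\frac Ys\right),\qquad F(X,Y)=\frac1s\operatorname{tr}X^{1/2}Y^{1/2}.$$

Then $0\le h\le\log s$. We use two standard facts about the quantum relative entropy $D$ [25]: it is jointly convex, and it does not increase under completely positive trace-preserving maps.

We also use $D\ge-2\log F$. To see this, let $(x_i,\mathbf a_i)$ and $(y_j,\mathbf b_j)$ be the eigenpairs of $X/s$ and $Y/s$. Apply Jensen's inequality to $-2\log\sqrt{y_j/x_i}$ under the weights $x_i(\mathbf a_i\cdot\mathbf b_j)^2$.

**Lemma 2:** (i) For $Y,Z\in\mathcal C$, we have $h(Y\circ Z)\ge h(Z)$.

(ii) Let $k_1,\dots,k_b$ be independent with law $\pi$, and let $W\in\mathcal C$ be a function of them. Put $\overline W=\mathbb EW$ and, when $\pi_k>0$, $W^k=\frac1b\sum_{l}\mathbb E[W\mid k_l=k]$. Then

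$$h(\overline W)-\mathbb E\,h(W)\ge-2b\log\sum_k\pi_kF(W^k,\overline W).$$

*Proof:* (i) Write $Y=\sum_l\mathbf y_l\mathbf y_l^{\mathsf T}$ and $G_l=\operatorname{diag}(\mathbf y_l)$. Then $Y\circ Z=\sum_lG_lZG_l$ and $\sum_lG_l^2=I$. This map of $Z$ is completely positive, preserves the trace and fixes $I$. It therefore does not increase $D(Z\|I)=\log s-h(Z)$.

(ii) Let $W_l=\mathbb E[W\mid k_1,\dots,k_l]$. Then

$$\mathbb E\,h(W_{l-1})-\mathbb E\,h(W_l)=\mathbb E\,D(W_l\|W_{l-1})\ge\sum_k\pi_kD\big(\mathbb E[W\mid k_l=k]\,\big\|\,\overline W\big).$$

The inequality is joint convexity, applied with $k_l$ fixed. It uses the independence of $W_{l-1}$ and $k_l$. Summing over $l$ and using convexity again bounds $h(\overline W)-\mathbb E\,h(W)$ below by $b\sum_k\pi_kD(W^k\|\overline W)$. Now apply $D\ge-2\log F$ and Jensen's inequality. $\blacksquare$

### D. One Round of Reinforcement

For a list $J$ of sequences of concepts, put $\operatorname{cost}_J(X)=\sum_{U\in J}\operatorname{cut}_U(X)$. Define

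$$\mu(J,\theta)=\max\operatorname{cut}(X),\qquad H(J,\theta)=\max h(X),$$

where both maxima run over $X\in\mathcal C$ with $\operatorname{cost}_J(X)\le\theta$. Neither quantity increases when $J$ is extended or $\theta$ is reduced.

**Lemma 3:** Let $0<\theta\le\theta_0$, $H=H(J,\theta)$ and $\mu=\mu(J,\theta)\ge\lambda/2$. Let $X^*$ attain $\mu$, and put

$$w_k=\operatorname{cut}_k(X^*),\qquad\pi_k=r_kw_k/\mu.$$

Form $J'$ by appending a sprinkle $U$ and, independently, a sequence $V$ of $b$ independent draws from $\pi$. Put $\mu'=\mu(J',\theta/2)$ and $H'=H(J',\theta/2)$. Then

$$\mathbb E\left[H-H'+3b\,\frac{\mu-\mu'}\mu\right]\ge(1-\eta)b.$$

*Proof:* For each outcome, choose $Y$ attaining $\mu'$ and $Z$ attaining $H'$, and put $W=Y\circ Z$. By Eq. (8) and Lemma 2(i),

$$\operatorname{cost}_J(W)+\operatorname{cut}_U(W)+\operatorname{cut}_V(W)\le\theta,\qquad h(W)\ge H'. \tag{9}$$

Fix $U$. Form $\overline W$ and $W^k$ as in Lemma 2 by averaging over $V$, and omit all $k$ with $\pi_k=0$. Since $\operatorname{cost}_J(\overline W)\le\theta$, we have $h(\overline W)\le H$. With $F_k=F(W^k,\overline W)$, this gives

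$$H-\mathbb E_VH'\ge-2b\log\sum_k\pi_kF_k. \tag{10}$$

We will bound $\sum_k\pi_kF_k$ by $1/\sqrt2$ plus error terms.

*Step 1: the edges cut by $X^*$.* Put

$$B_k(i,j)=A_k(i,j)(1-X^*_{ij}),\qquad B_k[X]=\frac1s\sum_{i,j}B_k(i,j)X_{ij}.$$

The matrix $\frac12(X^*+\mathbf 1)\circ Y$ has $\operatorname{cost}_J$ at most $\theta$, so its cut is at most $\mu$. That cut equals $\mu'+\frac12\sum_kr_kB_k[Y]$. Since $W\le Y$ entrywise, we obtain

$$\sum_kr_kB_k[\overline W]\le2\,\mathbb E_V(\mu-\mu'). \tag{11}$$

*Step 2: measuring $F_k$ on these edges.* Fix $k$. Let $u_i$ and $v_i$ be the rows of $\overline W^{1/2}$ and $(W^k)^{1/2}$, which are unit vectors. The function $g_i=u_i\cdot v_i$ has mean $F_k$ and satisfies

$$|g_i|\le1,\qquad |g_i-g_j|\le|u_i-u_j|+|v_i-v_j|.$$

By Eq. (9), both $\operatorname{cut}_U(\overline W)$ and $\operatorname{cut}_U(W^k)$ are at most $\theta$. Hence $\sqrt{\mathcal E_U(g)}\le2\sqrt\theta$.

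The function $f^k_i=\sum_jB_k(i,j)$ takes values in $[0,1]$, has mean $w_k$, and was determined before $U$ was drawn. Lemma 1 gives

$$w_kF_k\le\langle f^k,g\rangle+e_U(f^k)+2\ell\sqrt\theta. \tag{12}$$

*Step 3: the bound on each edge.* We have $|v_i+v_j|\le2$, and $|u_i-u_j|\le\sqrt2$ because $\overline W_{ij}\ge0$. Therefore

$$\begin{aligned}g_i+g_j&=\tfrac12(u_i+u_j)\cdot(v_i+v_j)+\tfrac12(u_i-u_j)\cdot(v_i-v_j)\\&\le\sqrt{2(1+\overline W_{ij})}+\sqrt{1-W^k_{ij}}\\&\le\sqrt2\left(1+\tfrac12\overline W_{ij}\right)+\sqrt{1-W^k_{ij}}.\end{aligned}$$

Multiply by $B_k(i,j)/(2s)$ and sum over $i,j$. By symmetry of $B_k$, the Cauchy–Schwarz inequality and $B_k\le A_k$,

$$\langle f^k,g\rangle\le\frac1{\sqrt2}\left(w_k+\frac12B_k[\overline W]\right)+\frac12\sqrt{w_k\operatorname{cut}_k(W^k)}. \tag{13}$$

*Step 4: summing over concepts.* The definition of $W^k$ and Eq. (9) give

$$\sum_k\pi_k\operatorname{cut}_k(W^k)=\mathbb E_V\operatorname{cut}_V(W)\le\theta.$$

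Hence $\sum_kr_k\sqrt{w_k\operatorname{cut}_k(W^k)}\le\sqrt{\mu\theta}\le\sqrt\theta$. Put $e=\sum_kr_ke_U(f^k)$. Multiplying Eq. (12) by $\sqrt2\,r_k/\mu$, summing, and using Eqs. (11) and (13), we get

$$\sqrt2\sum_k\pi_kF_k\le1+y,\qquad y=\frac{\mathbb E_V(\mu-\mu')}\mu+\frac{\sqrt2\,(e+3\ell\sqrt\theta)}\mu.$$

Since $y\ge0$, we have $2\log(1+y)\le3y$. Eq. (10) now gives $H-\mathbb E_VH'\ge b(1-3y)$.

Finally, average over $U$. We have $\mathbb E\,e\le\xi$, $\ell\sqrt\theta\le\xi$ and $\mu\ge\lambda/2$. So the second term of $y$ contributes at most $36\xi/\lambda\le\eta$ to $\mathbb E\,3y$. $\blacksquare$

### E. Construction of the Sequence

Start with the empty list $J_0$. Put $\theta_j=2^{-j}\theta_0$, $\mu_j=\mu(J_j,\theta_j)$ and $H_j=H(J_j,\theta_j)$. For $j=0,\dots,R-1$, call round $j$ *active* if $\mu_j>(1-\eta)\lambda$.

In an active round, form $J_{j+1}$ as in Lemma 3. In any other round, append a sprinkle and a sequence of $b$ independent draws from $r/\rho$. After the $R$ rounds, append one last sprinkle.

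The concatenation has length $t$. Each entry is drawn either from $r/\rho$ or from a law with $\pi_k\le r_k/((1-\eta)\lambda)$. This proves property 1.

For property 2, consider the potential

$$\Phi_j=H_j+3b\log\max\{4\mu_j/\lambda,\,1\}.$$

It is non-increasing and lies between $0$ and $\log s+3b\Lambda$. In an active round, the logarithm falls by at least $(\mu_j-\mu_{j+1})/\mu_j$. Indeed, it falls by $\log(\mu_j/\mu_{j+1})$ if $\mu_{j+1}\ge\lambda/4$, and by at least $1$ otherwise.

By Lemma 3, the conditional expected decrease of $\Phi$ in an active round is at least $(1-\eta)b$. The expected number of active rounds is therefore at most

$$\frac{\log s+3b\Lambda}{(1-\eta)b}\le(1-\eta)R.$$

With probability at least $\eta$, some round is inactive, and then $\mu_R\le(1-\eta)\lambda$. Condition on such an outcome, and write $J=J_R$ and $\theta=\theta_R$.

Let $X$ minimize $\operatorname{mean}(X)+\operatorname{cost}_J(X)/\theta$ over $\mathcal C$. Comparison with $\mathbf 1$ gives $\operatorname{cost}_J(X)\le\theta$. Hence $\operatorname{cut}(X)\le(1-\eta)\lambda$, and $\operatorname{mean}(X)\ge\eta$ by Eq. (7). Comparison with $X\circ Y$ and Eq. (8) give

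$$\operatorname{mean}(X)-\operatorname{mean}(X\circ Y)\le\operatorname{cost}_J(Y)/\theta\qquad\text{for all }Y\in\mathcal C. \tag{14}$$

Let $f_i$ and $g_i$ be the $i$-th rows of $X/\sqrt s$ and $Y/\sqrt s$. Let $x_i$ and $y_i$ be the means of the $i$-th rows of $X$ and $Y$. All four functions have norm at most one, and

$$\langle f,g\rangle=\operatorname{mean}(X\circ Y),\qquad\bar f\cdot\bar g=\langle x,y\rangle,\qquad\bar x\,\bar y=\operatorname{mean}(X)\operatorname{mean}(Y).$$

If $Y$ is the Gram matrix of unit vectors $v_i$, then $|g_i-g_j|$ and $|y_i-y_j|$ are at most $|v_i-v_j|$.

The functions $f$ and $x$ are fixed before the last sprinkle $U$. By Markov's inequality, $e_U(f)+e_U(x)\le4\xi$ with probability at least $1/2$. On this event, two applications of Lemma 1 give, for all $Y\in\mathcal C$,

$$\operatorname{mean}(X\circ Y)\le\operatorname{mean}(X)\operatorname{mean}(Y)+4\xi+2\ell\sqrt{\operatorname{cut}_U(Y)}. \tag{15}$$

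Now suppose that the average cut of $Y$ over all $t$ concepts is at most $\tau$. Every appended sequence has length at least $a$, so Eq. (6) gives

$$\operatorname{cost}_J(Y)+\operatorname{cut}_U(Y)\le t\tau/a\le\xi\theta.$$

Adding Eqs. (14) and (15) yields

$$\eta\,(1-\operatorname{mean}(Y))\le\xi+4\xi+2\xi\le\eta\delta/2.$$

Thus the sequence binds $S$ with probability at least $\eta/2$. $\blacksquare$

## APPENDIX B
## PROOFS OF THEOREMS 2 AND 3

Call $U\in K^t$ *good* if it binds $S$ and $\operatorname{leak}_U(S)\le\tau/4$.

*Probability of a good sequence.* By Eq. (3), we can choose $c_0$ so that $\phi\le\eta\lambda\tau/48$. Consider the random sequence of Theorem 1. By property 1 and Eq. (2), its expected leakage is at most $\kappa\phi\le3\phi/\lambda$. Its leakage therefore exceeds $\tau/4$ with probability at most $\eta/4$, and it is good with probability at least $\eta/4$.

By property 1, it takes any value $(k_1,\dots,k_t)$ with probability at most $\kappa^t\prod_lr_{k_l}$. So $t$ independent draws from $r$ form a good sequence with probability at least $\frac\eta4\kappa^{-t}$.

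For $0\le z\le1/2$, we have $-\log(1-z)\le2z$. Hence $\log\kappa\le(1+2\eta)\log(1/\lambda)+2/s$, and Eq. (6) gives

$$\log\frac{4\kappa^t}\eta\le(1+11\eta)\log\frac1\lambda\,\log s+O\!\left(\frac{\ell\Lambda^2}\eta\right).$$

This is at most $\log N$ when $c_0$ is large enough.

*A good sequence retrieves $S$.* Let $X$ be the matrix found in Step 2 for a good sequence $U$, and let $X_S$ be its restriction to $S$. Define $X'$ to be $1$ on $S\times S$, to be $0$ between $S$ and its complement, and to agree with $X$ elsewhere. Then $X'$ is feasible for Eq. (4). Comparing the two objective values gives

$$s\operatorname{cut}_U(X_S)\le2s\operatorname{leak}_U(S)+\tau\le s\tau.$$

Since $U$ binds $S$, we have $\operatorname{mean}(X_S)\ge1-\delta/2$.

For $q\in S$, put $\Delta_q=\sum_{j\in S}(1-X_{qj})$. The row constraint gives $\sum_{j\notin S}X_{qj}\le\Delta_q$. Pair each irrelevant image $j$ among the first $s$ with a distinct relevant image $i$ outside the first $s$. Each pair has $X_{qj}+(1-X_{qi})\ge1$, so there are at most $2\Delta_q$ pairs. The average precision is therefore at least

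$$1-2(1-\operatorname{mean}(X_S))\ge1-\delta.$$

This proves Theorem 2.

*Feedback.* By Theorem 2, the best of the $M$ rankings has expected precision at least $1-2\delta$. Condition on the rankings. An example falls among the first $s$ images of a ranking with probability equal to its precision. By Hoeffding's inequality, all $M$ empirical fractions are within $\delta/2$ of these precisions, except with probability $2M\exp(-p\delta^2/2)\le\delta$. The selection thus loses at most $2\delta$ in expectation, which proves Theorem 3. $\blacksquare$

## APPENDIX C
## PROOFS OF THE RESULTS IN SECTION IV

### A. Proof of Theorem 4

The images are the $m=2^cs$ vectors of $\mathbb F_2^{d+c}$. The concepts are the nonzero vectors, and every image contains every concept. In concept $k$, images $i$ and $i+k$ share a feature vector, and different pairs sit at different vertices of a regular simplex. The Gaussian affinity is then $1$ within a pair and $\omega$ otherwise. Enlarging the simplex makes $\omega$ as small as we wish.

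Let $\mathcal F$ consist of the affine subspaces of dimension $d$. For $S\in\mathcal F$, let $K$ consist of the nonzero differences of its members. Any two members of $S$ are paired by exactly one concept in $K$. So Eq. (1) holds with gap

$$\frac{s}{(m-1)(1+m\omega)},$$

and the leakage is at most $m\omega$. For small $\omega$, the gap exceeds $2^{-c}$ and the leakage is below $\phi$.

For part 1, given the query $q$, the set $S-q$ is uniform among the $d$-dimensional subspaces. There are at least $2^{cd}=s^c$ of these, since they include the graphs of all linear maps $\mathbb F_2^d\to\mathbb F_2^c$. Two distinct ones share at most $s/2$ points. A ranking therefore has precision above $3/4$ for at most one of them.

For part 2, given the examples, $S$ is uniform among the members of $\mathcal F$ that contain their affine span. The span has at most $2^{p-1}$ points. By symmetry, each other image lies in $S$ with probability at most $s/m=2^{-c}$.

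For part 3, the averaged affinities are constant on the diagonal and constant off it, so they carry no information. Under a random numbering, $S$ is a uniform subset of size $s$. Given the examples, each other image lies in $S$ with probability at most $2^{-c}$. $\blacksquare$

### B. Proof of Theorem 5

Take core images $1,\dots,2u$ and outer images $1',\dots,(2u)'$. Concept $0$ contains the core and has prior $1/2$. For $1\le k\le2u$, concept $k$ contains only $k$ and $k'$, and has prior $1/(4u)$. All affinities $T_{ijk}$ inside a concept equal one.

For a set $G\subset\{1,\dots,2u\}$ of size $u$, let $S$ consist of the core and the images $k'$ with $k\in G$. The concepts $K=\{0\}\cup G$ have no leakage.

Given $f$, let $\Sigma_1$ be the sum over the core of squared deviations from the core mean. Let $\Sigma_2=\sum_{k\in G}|f_{k'}-f_k|^2$. Then

$$s\|f-\bar f\|^2\le3\Sigma_1+2\Sigma_2,\qquad s\sum_{k\in K}r_k\mathcal E_k(f)\ge\frac{\Sigma_1}2+\frac{\Sigma_2}{4u}.$$

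Hence Eq. (1) holds with $\lambda=1/(8u)$.

There are $\binom{2u}u\ge2^u$ such categories. If a ranking has precision at least $0.99$, its first $3u$ images determine $G$ up to Hamming distance $0.06u$. By the entropy bound on Hamming balls, the ranking serves at most $2^{0.4u}$ categories.

There are $4u$ possible queries, and each pair of a category and one of its members has probability at most $2^{-u}/(3u)$. The success probability is therefore at most $\frac43M2^{-0.6u}\le2M\cdot2^{-u/2}$. $\blacksquare$

### C. Proof of Proposition 6

The database consists of $S$ and a disjoint set $S'$ of the same size. Each concept is a partition of the database, and $T_{ijk}=1$ exactly when $i$ and $j$ share a block. All blocks are singletons, except as follows.

- Concepts 1, 2 and 3 are perfect matchings of $S$ whose union is a cubic bipartite expander [26].
- Concept 4 is a perfect matching between $S$ and $S'$.
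- Concept 5 has $S'$ as one block.

With $K=\{1,2,3\}$, the set $S$ is a $(\lambda,0)$-category for an absolute constant $\lambda>0$.

Let $x$ and $z$ be the association and relevance scores of a solution, and let $\mathbf o$ be the image query vector. The restart term gives $z_k\ge\zeta$ for a constant $\zeta>0$. Let $P$ describe the step that draws a concept from $z$ and moves to a uniform member of the current block.

The first model of [1] gives $x=(1-\alpha)Px+\alpha\mathbf o$. The second gives $x=(1-\alpha)Py+\alpha\mathbf o$ and $y=(1-\beta)Px+\beta\mathbf o$. In both cases,

$$x=\sum_{l\ge0}\sigma_lP^l\mathbf o,$$

where $(\sigma_l)$ is a probability distribution that depends only on the restart parameters and has $\sigma_2>0$.

First consider walks that use concept 5 while in $S'$. On first doing so, they become uniform on $S'$. The matrix $P$ fixes constants and satisfies $P(1_{S'}-1_S)=(1-z_4)(1_{S'}-1_S)$. So their contribution is constant on each of $S$ and $S'$, and is no smaller on $S'$. The walks of length two alone give $S'$ a lead of at least $c_1/s$ per image, where $c_1=\sigma_2\zeta^2/2$.

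Let $p=o(s)$ be the size of the support of $\mathbf o$. The remaining walks of length at most $L$ reach at most $p5^L$ images. The longer walks can contribute $c_1/s$ or more to at most $(s/c_1)\sum_{l>L}\sigma_l$ images. Let $L\to\infty$ so slowly that $p5^L=o(s)$. Then all but $o(s)$ members of $S$ rank strictly below all $s$ members of $S'$. $\blacksquare$
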